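# Many Bandits for the Price of One: Multi-Bandit Best Arm Identification on Random Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the budget of multi-bandit best arm identification grows with the number $M$ of bandits when the bandits are drawn at random. For Gaussian arms and a smooth prior, the optimal average regret after $n$ pulls is of order $1/n+M^2/n^2$, whereas any strategy that splits the budget equally has regret at least of order $M/n$. We introduce Rising Race (RR), an algorithm that attains the optimal rate without knowing the prior, the gaps or the budget, and we compute its exact constants. If $M=o(\sqrt n)$, RR is as good, to first order, as any strategy that is granted $n$ pulls *in every bandit*. If $\sqrt n\ll M\ll n$, its regret is asymptotically smaller, by a factor of at least $2.9$, than that of every static allocation that knows all the gaps.

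## 1 Introduction

Suppose that a trial with $n$ patients must select one of $K$ treatments for each of $M$ subpopulations. Gabillon, Ghavamzadeh, Lazaric and Bubeck [1] modelled this as best arm identification in $M$ bandits with a common budget. They defined three losses: the average regret, the average probability of error and the maximum probability of error. Their algorithm GapE targets the third, and its complexity $H=\sum_m H_m$ is additive over the bandits. This suggests that $M$ subpopulations cost $M$ times as much as one.

We ask whether this is so for randomly generated bandits, like those in some of the experiments of [1]. It is not. The expected loss on a random bandit comes from the rare event that its two best arms are nearly tied. A separate trial must be large enough for that event, while pooled trials can share one reserve against it.

For a single random bandit, the regret is of order $1/n$ [2] and the probability of error is essentially of order $1/\sqrt n$ [3, 4]. If only the *expected* number of pulls is constrained, error $\delta$ costs about $1/\delta$ pulls [5]; see [6] for other priors. The two-armed version with a sampling cost is Chernoff's sequential testing problem [7]. These results suggest the orders to expect for very large $M$, but they do not treat a hard budget shared among bandits under an unknown prior.

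Successive Accepts and Rejects (SAR) [8] is a parameter-free multi-bandit algorithm, and we show that neither it nor GapE has the optimal rate. In the related thresholding problem, Tao et al. [9] and Ouhamma et al. [10] compete, up to constants, with a static allocation that knows the gaps. Both [1] and [10] report that dynamic strategies can beat such an allocation in experiments. A proof is given in [10] for a toy model in which one nonzero observation reveals the answer.

In this paper we determine the optimal order of all three losses, for every $M$ and $n$, and show that a single algorithm attains them. We then find its exact constants on both sides of the threshold $M\asymp\sqrt n$. Above the threshold, they prove that dynamic allocation without the gaps beats static allocation with them, for every $K$ and every smooth prior.

## 2 Problem Setup

Arm $k$ of bandit $m$ yields independent samples $X_{mk}(1),X_{mk}(2),\dots$ with law $\mathcal N(\mu_{mk},1)$. We use Gaussian rewards in place of the bounded rewards of [1] in order to obtain exact constants. The mean vectors $\mu_1,\dots,\mu_M$ are drawn independently from a prior $\pi$ on $[0,1]^K$, $K\ge2$, that is invariant under permutations of the arms. Let $k_m^*$ be the best arm of bandit $m$, $\mu^*_m$ its mean, and $\Delta_m$ the difference between the two largest means.

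After at most $n\ge MK$ pulls, the forecaster recommends an arm $J_m$ in each bandit. With $\ell_m=\mathbb P(J_m\ne k_m^*\mid\mu_1,\dots,\mu_M)$, the three losses of [1], averaged over the prior, are
$$
r=\frac1M\sum_m\mathbb E\big[\mu_m^*-\mu_{mJ_m}\big],\qquad e=\frac1M\sum_m\mathbb E\,\ell_m,\qquad \ell=\mathbb E\max_m\ell_m .
$$

The prior has *margin* $\alpha$ if there are $a_0,a_1>0$ such that, for all $x\in(0,1]$,
$$
\mathbb P(\Delta_1\le x)\ge a_0x^\alpha,\qquad \mathbb P(|\mu_{11}-\mu_{12}|\le x)\le a_1x^\alpha .
$$
It is *smooth* if it has a positive continuous density on $[0,1]^K$. A smooth prior has margin $1$, and $\Delta_1$ then has a bounded density with a limit $\rho>0$ at zero. For independent uniform means, $\rho=K$.

A strategy is *informed* if it is told each mean vector up to an exchange of its two best arms. In particular it knows all the gaps, in the sense of [1]. Ordinary strategies are informed strategies that ignore this information. A strategy is *static* if it fixes the number of pulls of each arm before seeing any reward.

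Throughout, $K$ and $\pi$ are fixed, and $c,C$ are positive constants that do not depend on $M$ or $n$. We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$.

## 3 The Rising Race Algorithm

For two arms $j,k$ of one bandit, whose index we omit, define
$$
S_{jk}(s)=\frac1{\sqrt2}\sum_{i\le s}\big(X_j(i)-X_k(i)\big),\qquad G(s,x)=s\Big(1+\frac{x^2}{s}\Big)^{2/3}\exp\Big(\frac{x^2}{3s}\Big).
$$
The function $G$ increases with $|x|$, is at least $s$, and satisfies $G(ts,\sqrt t\,x)=t\,G(s,x)$. The algorithm is given in Fig. 1.

> **Race of level $\tau$ in one bandit.** All arms start active.
> For $s=1,2,\dots$, while at least two arms are active:
> - Read the $s$-th sample of each active arm, pulling the arm only if that sample is not already stored.
> - Let $j$ be the active arm whose first $s$ samples have the largest sum.
> - Arm $j$ *discards* every other active arm $k$ with $G(s,S_{jk}(s))\ge\tau$.
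>
> The two leading arms of the last round are the *finalists*.
>
> **Main loop.** For $\tau=1,2,\dots$, run the race of level $\tau$ in each bandit in turn. Stop when an $(n+1)$-th pull is requested.
>
> **Return.** Let $\hat\tau$ be the last level completed in all the bandits. In each bandit, take the finalists of level $\hat\tau$. Recommend the one that is ahead at the largest round that they completed together in any race.

*Figure 1: The Rising Race (RR) algorithm.*

RR has no parameter, and the order of its pulls does not depend on $n$. Racing is classical [11]. The quantity $\frac32\log G$ has the same two leading terms as the sum-of-gaps index of [10] and as Chernoff's boundary [7]. The factor $1+x^2/s$ is chosen to make the boundary exactly solvable by the method of mixtures, also called the method of images [12, 13].

### 3.1 Theoretical Analysis

**Theorem 1.** *Let $\pi$ have margin $\alpha\in(0,2)$, and let $\tau_n=\min\{n,(n/M)^{2/(2-\alpha)}\}$. Then RR satisfies*
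$$
r\le C\,\tau_n^{-(1+\alpha)/2},\qquad e\le C\,\tau_n^{-\alpha/2},\qquad \ell\le C\min\{1,Mn^{-\alpha/2}\}.
$$
*Every informed strategy satisfies the three reverse inequalities, with $c$ in place of $C$.*

**Remark 1 (Reading the bound).** For a smooth prior, the optimal losses are
$$
r\asymp\frac1n+\frac{M^2}{n^2},\qquad e\asymp\frac1{\sqrt n}+\frac Mn .
$$
Regret $\varepsilon$ therefore costs of order $1/\varepsilon+M/\sqrt\varepsilon$ pulls. The single-bandit cost $1/\varepsilon$ is paid only once.

**Remark 2 (Comparison with other strategies).** Let $\pi$ be smooth. By Lemma 2(a) below, an equal split of the budget has $r\ge cM/n$, whatever is done inside the bandits. SAR pulls each arm $O(n/\log(MK))$ times, so it has $r\ge c\log(MK)/n$.

GapE, tuned as in [1, Theorem 1], has $r,e\ge c\min\{1,M/\sqrt n\}$ for $M\ge2$. (The reward range cancels from its index under this tuning.) Indeed, with probability of this order some bandit $q\ne1$ has $\Delta_q\le n^{-1/2}$, and the exploration bonus is then below $1$. Given the means, both of the following happen with probability at least $c$: all running averages in bandit $q$ stay within $1$ of their means, and the first samples of bandit $1$ put a suboptimal arm ahead by more than $4$. The indices of bandit $q$ then stay above $-3$, while those of bandit $1$ are below $-3$. Bandit $1$ is never pulled again, and its recommendation is wrong.

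The proof uses two lemmas, established in Appendix A.

**Lemma 1.** *Let $B$ be a Brownian motion with drift $y>0$. Let $\sigma=\inf\{u>0:G(u,B_u)\ge1\}$, $p(y)=\mathbb P(B_\sigma<0)$ and $w(y)=\mathbb E\sigma$. Then*
$$
\mathbb P(\exists u\ge\sigma:B_u\le0)=2p(y)=\mathbb E\min\{1,|Z|^3/y^3\}.
$$
*With $\Lambda=\int_0^\infty(1+z^2)^{-1/3}\exp(-z^2/6)\,dz$, we have*
$$
\int_0^\infty p(y)\,dy=\frac34\sqrt{\frac2\pi},\qquad\int_0^\infty y\,p(y)\,dy=\frac34,\qquad\int_0^\infty w(y)\,dy=\frac32\Lambda .
$$

**Lemma 2.** *Consider an informed strategy, conditionally on its information. Let $p_m$ be its probability of error and $N_m$ its expected number of pulls in bandit $m$.*

*(a) If the two best arms of bandit $m$ are pulled at most $T$ times in total, then $p_m\ge\Phi(-\Delta_m\sqrt T/2)$.*

*(b) If $p_m\le\frac12$, then $N_m\Delta_m^2\ge f_{\rm dyn}(p_m)$, where $f_{\rm dyn}(p)=2(1-2p)\log\frac{1-p}p$.*

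*Proof of Theorem 1.* **Step 1.** We first control a race by its pairs of arms. Fix a bandit and number its arms by decreasing mean. For $j<k$, let $d_{jk}>0$ be the difference of their means, and put
$$
\sigma_{jk}(\tau)=\min\{s\ge1:G(s,S_{jk}(s))\ge\tau\},\qquad F_{jk}(\tau)=\{\exists s\ge\sigma_{jk}(\tau):S_{jk}(s)\le0\}.
$$
As $\tau$ grows, $\sigma_{jk}(\tau)$ increases and $F_{jk}(\tau)$ shrinks. Also $\sigma_{jk}(\tau)\le\lceil\tau\rceil$.

In a race of level $\tau$, arms $j$ and $k$ cannot both survive round $\sigma_{jk}(\tau)$, because the lower of the two trails the leader by at least $|S_{jk}|$. Hence the number $W(\tau)$ of pulls that the bandit needs for all the levels up to $\tau$ satisfies
$$
W(\tau)\le\min\Big\{K\tau,\ 2\sum_{j<k}\sigma_{jk}(\tau)\Big\}.\tag{1}
$$

Now let $\tau\le\hat\tau$ and consider the race of level $\hat\tau$. Start from the best arm and repeatedly move to the arm that discarded the current one, until the winner is reached. Then move to the recommended arm $J$. No move is repeated, and a move from $j$ to a worse arm $k$ implies $F_{jk}(\tau)$. Thus
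$$
\mu^*-\mu_J\le\sum_{j<k}d_{jk}\mathbf 1_{F_{jk}(\tau)}.\tag{2}
$$

**Step 2.** Condition on the means, fix a pair, and set $\theta=d_{jk}/\sqrt2\le1$ and $y=\theta\sqrt\tau$. We may write $S_{jk}(s)=\sqrt\tau B_{s/\tau}$ with $B$ as in Lemma 1. Then $\sigma_{jk}(\tau)\ge\tau\sigma$, so that lemma bounds $\mathbb P(F_{jk}(\tau))$.

If $y\ge3$ and $s\ge24\theta^{-2}\log y$, then $\tau/s\le y^2$. In this case $\sigma_{jk}(\tau)>s$ forces $S_{jk}(s)<\sqrt{6s\log y}\le\theta s/2$, so that
$$
\mathbb P(\sigma_{jk}(\tau)>s)\le\exp(-\theta^2s/8).\tag{3}
$$
Summing over $s$ gives $\mathbb E\sigma_{jk}(\tau)\le C\tau y^{-2}\log y$ for $y\geq 3$. For all $y$, we obtain
$$
\mathbb P(F_{jk}(\tau))\le C(1+y)^{-3},\qquad \mathbb E\sigma_{jk}(\tau)\le C\tau(1+y)^{-1-\alpha/2}.\tag{4}
$$
The margin condition gives $\mathbb E(1+y)^{-\beta}\le C\tau^{-\alpha/2}$ for each fixed $\beta>\alpha$. Since $\alpha<2$, averaging over the prior yields
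$$
\mathbb EW(\tau)\le C\tau^{1-\alpha/2},\qquad\mathbb P(F_{jk}(\tau))\le C\tau^{-\alpha/2},\qquad\mathbb E\big[d_{jk}\mathbf 1_{F_{jk}(\tau)}\big]\le C\tau^{-(1+\alpha)/2}.\tag{5}
$$

**Step 3.** We bound $\hat\tau$ from below by a variable that is independent of bandit $1$. Let $L$ be the largest integer $\tau\le n/(2K)$ with $\sum_{q\ge2}W_q(\tau)\le n/2$, and let $L=1$ if there is none. By (1), $\hat\tau\ge L$.

For $\tau\le c\tau_n$, we have $\tau\le n/(2K)$ and, by (5), $M\,\mathbb EW(\tau)\le n/8$. Since $\exp(x)\le1+2x$ on $[0,1]$, Chernoff's bound for the variables $W_q(\tau)/(K\tau)$ gives
$$
\mathbb P(L<\tau)\le\exp\Big(-\frac{n}{4K\tau}\Big)\le\exp\Big(-\frac{\tau_n}{4K\tau}\Big).
$$
Consequently,
$$
\mathbb E\big[(\tau_n/L)^2\big]\le C.\tag{6}
$$
Apply (2) and (5) to bandit $1$ with $\tau=L$, conditionally on $L$, and then use (6). The other bandits are treated identically, which proves the bounds on $r$ and $e$. Finally, $\ell\le\min\{1,Me\}$, and $\tau_n=n$ whenever $M\le n^{\alpha/2}$.

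**Step 4.** We turn to the lower bounds. By the margin condition, there is $c_0>0$ such that $\mathbb P(c_0x<\Delta_m\le x)\ge a_0x^\alpha/2$ for all $x\le1$. For $x=n^{-1/2}$, Lemma 2(a) gives $p_m\ge\Phi(-1/2)$ on this event.

Next take $x=(a_0M/(4n))^{1/(2-\alpha)}$. By Lemma 2(b), $\Delta_m\le x$ and $p_m\le1/4$ imply $N_m\ge x^{-2}$. For a uniformly chosen $m$, this has probability at most $x^2n/M=a_0x^\alpha/4$.

For both values of $x$ we therefore get $e\ge cx^\alpha$ and $r\ge cx^{1+\alpha}$, and the larger value is at least $c\tau_n^{-1/2}$. Lastly, Jensen's inequality and Lemma 2(a) give
$$
\ell\ge\mathbb E\max_mp_m\ge\mathbb E\,\Phi\Big(-\frac{\sqrt n}2\min_m\Delta_m\Big)\ge c\min\{1,Mn^{-\alpha/2}\}.\tag{7}
$$
This completes the proof. $\square$

### 3.2 Exact Constants

In this section $\pi$ is smooth, $n\to\infty$, and $M$ may depend on $n$. The proofs are in Appendices B–D.

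**Theorem 2.** *If $M=o(\sqrt n)$, then RR satisfies*
$$
r\sim\frac\rho n,\qquad e\sim\rho\sqrt{\frac2{\pi n}},\qquad\ell\sim M\rho\sqrt{\frac2{\pi n}}.
$$
*No informed strategy improves any of these to first order, even with $n$ pulls in each bandit.*

**Theorem 3.** *Let $M/\sqrt n\to\infty$ and $M/n\to0$. Define $\kappa_r$ and $\kappa_e$ by*
$$
r=\kappa_r\,\frac{\rho^3M^2}{n^2},\qquad e=\kappa_e\,\frac{\rho^2M}{n}.
$$

*(a) For RR, $\kappa_r\to27\Lambda^2$ and $\kappa_e\to9\Lambda/\sqrt{2\pi}$.*

*(b) For every informed static strategy,*
$$
\liminf\kappa_r\ge144\sqrt{3/\pi}\;\Gamma(5/6)^3,\qquad\liminf\kappa_e\ge16\,\Gamma(3/4)^2/\sqrt{2\pi}.
$$

*(c) For every informed strategy,*
$$
\liminf\kappa_r\ge\frac12\Big(\int_0^{1/2}|f'_{\rm dyn}|^{2/3}\Big)^3,\qquad\liminf\kappa_e\ge\Big(\int_0^{1/2}|f'_{\rm dyn}|^{1/2}\Big)^2 .
$$

The best regret constant that is possible without the gaps is a value of Chernoff's problem. Let $\delta$ be a possibly randomized sequential test for the sign of the drift of a Brownian motion. Let $p_\delta(y)$ and $w_\delta(y)$ be its error probability and mean duration, averaged over the drifts $\pm y$. Put
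$$
\mathcal K_R=\inf_\delta\int_0^R\big(y\,p_\delta(y)+w_\delta(y)\big)\,dy,\qquad\mathcal K=\lim_{R\to\infty}\mathcal K_R .
$$
The limit is increasing, and it is finite by Lemma 1.

**Theorem 4.** *In the regime of Theorem 3, the infimum of $\kappa_r$ over the strategies that know $\pi$ and $n$, but not the gaps, tends to $(4\mathcal K/3)^3$. This limit depends neither on $K$ nor on $\pi$.*

## 4 Numerical Values

Evaluating the integrals gives $\Lambda\approx1.6075$ and the following constants.

| Strategy | Knows the gaps | $\kappa_r$ | $\kappa_e$ |
|---|---|---|---|
| Any static strategy (lower bound) | yes | 202.4 | 9.59 |
| Rising Race (exact) | no | 69.8 | 5.77 |
| Any strategy (lower bound) | yes | 31.2 | 4.19 |

A static allocation needs about $1.7$ times the budget of RR, or more, even if it knows the gaps and is tuned to the loss. No strategy can match RR with less than about two thirds of its budget.

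The advantage over static allocations does not depend on numerical integration. The bound $\Lambda\le\int_0^\infty\exp(-z^2/6)\,dz=\sqrt{3\pi/2}$ already puts the constants of RR below $128$ and $7.8$.

## 5 Conclusion

On random problems, the cost of best arm identification is far from additive. Up to $o(\sqrt n)$ bandits can be solved for the price of one, and beyond that point pooling squares the rate of an equal split. One parameter-free algorithm has the optimal order for all three losses of [1]. With many bandits, it also beats every static allocation that knows the gaps, in both average losses.

We have not determined the constants in the window $M\asymp\sqrt n$, nor the behavior when $K$ grows with $n$. Exact constants for arms with unknown variances, the setting of GapE-V [1], are also open.

## A Proofs of the Lemmas

*Proof of Lemma 1.* By time inversion, $\tilde B_v=vB_{1/v}$ is a driftless Brownian motion started at $y$. A Gaussian integral gives
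$$
Y_v:=G(1/v,B_{1/v})^{3/2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\lambda^2\exp\Big(\lambda\tilde B_v-\frac{\lambda^2v}2\Big)\,d\lambda .
$$
Thus, after any positive finite stopping time $V$ of $\tilde B$ and conditionally on the past, $Y$ is a continuous positive martingale. It tends to $0$ by the law of the iterated logarithm, and in particular $\sigma>0$. Optional stopping gives
$$
\mathbb P\big(\sigma\le1/V\mid\tilde B_v,\ v\le V\big)=\min\{1,Y_V\}.\tag{8}
$$

First let $V$ be the first zero of $\tilde B$. It has the law of $y^2/Z^2$, and $Y_V=V^{-3/2}$. Since $1/V$ is the last zero of $B$, the event in the lemma is $\{\sigma\le1/V\}$, and (8) gives its probability. On this event, reflecting $\tilde B$ after time $V$ preserves $\sigma$ and changes the sign of $B_\sigma$. Moreover $B_\sigma\ne0$ almost surely, since $B_\sigma=0$ forces $\sigma=1$. So the event has probability $2p(y)$. The first two integrals follow from
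$$
\int_0^\infty\min\{1,z^3/y^3\}\,dy=\tfrac32z,\qquad\int_0^\infty y\min\{1,z^3/y^3\}\,dy=\tfrac32z^2 .
$$

Next let $V=1/u$ be deterministic. Then (8) gives $\mathbb P(\sigma>u\mid B_u=x)=(1-G(u,x)^{3/2})_+$, which is even in $x$. The density of $|B_u|$ at $x>0$, integrated over $y>0$, equals $1/u$. Substituting $x=z\sqrt u$,
$$
\int_0^\infty w(y)\,dy=\int_0^\infty\!\!\int_0^\infty\frac{\big(1-(u\,G(1,z))^{3/2}\big)_+}{\sqrt u}\,du\,dz=\frac32\int_0^\infty\frac{dz}{\sqrt{G(1,z)}}=\frac32\Lambda.\qquad\square
$$

*Proof of Lemma 2.* Given the information, the order of the two best arms of bandit $m$ is a fair sign. Center their samples at the midpoint of their means, and negate those of one of the two arms. Each pull of either arm then has law $\mathcal N(\pm\Delta_m/2,1)$, and the samples of all other arms are independent of the sign. Part (a) follows from the Neyman–Pearson lemma for $T$ observations.

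Part (b) is the standard change of measure [14]. Let $P_\pm$ be the law of the history under each sign. By the chain rule, the average of $\mathrm{KL}(P_+,P_-)$ and $\mathrm{KL}(P_-,P_+)$ is at most $N_m\Delta_m^2/2$. Let $q_\pm$ be the probability under $P_\pm$ of recommending the arm that is best under $+$. By data processing and convexity, the same average is at least
$$
\tfrac12\mathrm{kl}(q_+,q_-)+\tfrac12\mathrm{kl}(1-q_-,1-q_+)\ge\mathrm{kl}(q,1-q),\qquad q=\tfrac12(q_++1-q_-),
$$
where $\mathrm{kl}$ is the binary relative entropy. Since $q\ge1-p_m\ge\frac12$, this is at least $f_{\rm dyn}(p_m)/2$. $\square$

## B Reduction to Two Arms

From now on $\pi$ is smooth. We consider bandit $1$ with the notation of Step 1. Let $t\to\infty$ be a reference level, and set $\gamma=t^{-2/5}$ and $t'=\lceil t^{9/10}\rceil$.

Call a pair *close* if $d_{jk}\le\gamma$, and *far* otherwise. The bandit is *clear* if the pair $(1,2)$ is far, *tied* if $(1,2)$ is the only close pair, and *crowded* otherwise. Since the prior density is bounded, the bandit is crowded with probability $O(\gamma^2)$.

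Let $Q(\tau)$ be the union of the events $F_{jk}(\tau)$ over the far pairs, and let $\bar\sigma(\tau)$ be the sum of $\sigma_{jk}(\tau)$ over the far pairs. By (4) and integration over $d_{jk}>\gamma$,
$$
\mathbb P(Q(\tau)\mid\mu_1)\le\frac{C}{\tau^{3/2}\gamma^3},\qquad\mathbb P(Q(\tau))\le\frac C{\tau^{3/2}\gamma^2},\qquad\mathbb E\Big[\mathbf 1_{Q(\tau)}\sum_{j<k}d_{jk}\mathbf 1_{F_{jk}(\tau)}\Big]\le\frac C{\tau^{3/2}\gamma}.\tag{9}
$$
In the last bound, the close pairs contribute at most $K^2\gamma\,\mathbb P(Q(\tau))$.

Outside $Q(\tau_0)$, at any level $\tau\ge\tau_0$, the worse arm of a far pair never discards the better one and never beats it in the final comparison. With Step 1, this gives two facts about such a race.

- **(F1)** In a clear bandit, arm $1$ wins, and the race ends by round $\bar\sigma(\tau)$.
- **(F2)** In a tied bandit, arms $1$ and $2$ are both active up to round $\sigma_{12}(\tau)$, and the one that is then ahead wins. No other arm survives round $\bar\sigma(\tau)$.

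When $\Delta_1=y\sqrt{2/t}$, we write $S_{12}(s)=\sqrt tB_{s/t}$, where $B$ has drift $y$. For fixed $y$, almost surely,
$$
\sigma_{12}(\tau)/t\to\sigma\qquad\text{whenever }\tau/t\to1.\tag{10}
$$
Indeed, $G(u,B_u)$ is continuous, tends to $0$ at $0$, and is below $1$ before $\sigma$. Since $\partial_xG(\sigma,B_\sigma)\ne0$, the law of the iterated logarithm at time $\sigma$ shows that it exceeds $1$ on open intervals arbitrarily close to $\sigma$.

**Lemma 3.** *As the integer $t$ tends to infinity, $\mathbb EW(t)\sim3\sqrt2\,\Lambda\rho\sqrt t$.*

*Proof.* If the bandit is not crowded and $Q(t')$ fails, (F1) and (F2) give
$$
|W(t)-2\sigma_{12}(t)|\le W(t')+K\bar\sigma(t).
$$
The right side has mean $O(t^{9/20})$ by (4) and (5). By (9), the excluded event has probability $O(t^{-11/20})$, and on it the left side is at most $Kt$. Hence $\mathbb EW(t)=2\,\mathbb E\sigma_{12}(t)+o(\sqrt t)$. By (4), (10) and dominated convergence, $\mathbb E\sigma_{12}(t)\sim t\rho\sqrt{2/t}\int_0^\infty w$. Lemma 1 gives the claim. $\square$

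**Lemma 4.** *Let $t\asymp\tau_n\to\infty$. Suppose that for each $y>0$ we have $\mathbb P(J_1\ne k_1^*\mid\mu_1)\to g(y)>0$, uniformly over the tied $\mu_1$ with $\Delta_1=y\sqrt{2/t}$. Then*
$$
\mathbb P(J_1\ne k_1^*)\sim\rho\sqrt{\frac2t}\int_0^\infty g(y)\,dy,\qquad \mathbb E\big[\mu_1^*-\mu_{1J_1}\big]\sim\frac{2\rho}t\int_0^\infty y\,g(y)\,dy .
$$

*Proof.* Use (2) with $\tau=L$. By (6) and (9), the event $Q(L)$ contributes $O(t^{-7/10})$ to the error and $O(t^{-11/10})$ to the regret. Its probability given $\mu_1$ tends to $0$ uniformly.

Outside $Q(L)$ the regret is at most $K^2\gamma$. Crowded bandits therefore contribute $O(t^{-4/5})$ to the error and $O(t^{-6/5})$ to the regret, and clear bandits contribute nothing. In a tied bandit, an error costs exactly $\Delta_1$ and implies $F_{12}(L)$. By (4) and (6), this event has probability at most $C(1+y)^{-3}$ given $\mu_1$. Dominated convergence in $y$ concludes the proof. $\square$

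None of the estimates above or below depends on the position of the bandit in the main loop. The conclusions of Lemma 4 thus hold for $e$ and $r$.

## C Proof of Theorem 2

**Upper bound.** Take $t=n$. Fix $y$, a corresponding tied $\mu_1$, and $\varepsilon>0$. Choose an integer $A$ such that $\sup_{u\le1}G(u,B_u)<A$ with probability at least $1-\varepsilon$. We work on this event and outside $Q(t')$, whose conditional probability tends to $0$ by (9).

We then have $\sigma_{12}(An)>n$, so $\hat\tau<An$ by (F2). The other bandits receive at most $\sum_{q\ge2}W_q(An)$ pulls, and this sum has mean $O(M\sqrt n)=o(n)$. By (4), $\bar\sigma=\bar\sigma(An)$ also has mean $o(n)$.

Let $s$ be the largest round that arms $1$ and $2$ completed together. By (F2), each of them has between $s$ and $s+1+\bar\sigma+t'$ pulls, and every other arm has at most $\bar\sigma+t'$. All $n$ pulls are spent, so $s/n\to1/2$ in probability.

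By (6), $n/\hat\tau$ is bounded in probability. So is $n/\sigma_{12}(\hat\tau)$, because $G(u,B_u)\to0$ as $u\to0$. Up to an event of vanishing probability, we thus have $\hat\tau\ge t'$ and $\sigma_{12}(\hat\tau)>\bar\sigma$. The finalists are then arms $1$ and $2$, and RR errs exactly when $B_{s/n}<0$.

Since $\varepsilon$ is arbitrary, Lemma 4 applies with $g(y)=\mathbb P(B_{1/2}<0)=\Phi(-y/\sqrt2)$. Here $\int g=1/\sqrt\pi$ and $\int yg=1/2$, which gives the claims for $e$ and $r$. Finally, $\ell\le Me$.

**Lower bound.** Even with $n$ pulls in each bandit, Lemma 2(a) gives
$$
r\ge\mathbb E\big[\Delta_1\Phi(-\Delta_1\sqrt n/2)\big]\sim\frac\rho n,\qquad e\ge\mathbb E\,\Phi(-\Delta_1\sqrt n/2)\sim\rho\sqrt{\frac2{\pi n}}.
$$
As in (7), $\ell\ge\frac12\mathbb P(\min_m\Delta_m\le2|Z|/\sqrt n)$, with $Z$ independent of the means. For fixed $Z$ this is equivalent to $M\rho|Z|/\sqrt n$, and Fatou's lemma completes the proof. $\square$

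## D Proofs of Theorems 3 and 4

*Proof of Theorem 3.* **Part (a).** Take $t=\big(n/(3\sqrt2\Lambda\rho M)\big)^2$, so that $t\asymp\tau_n$, $t\to\infty$ and $t=o(n)$. For $\tau\sim xt$ with $x>0$ fixed, Lemma 3 shows that $\sum_{q\ge2}W_q(\tau)$ has mean $(1+o(1))\sqrt x\,n$. By (1), its variance is $O(tn)=o(n^2)$, and $W_1(\tau)=o(n)$ surely. Hence $\hat\tau/t\to1$ in probability, uniformly in the means and samples of bandit $1$.

In a tied bandit and outside $Q(L)$, (F2) and Step 1 show that the recommendation is given by the sign of $S_{12}(s)$, for some $s$ between $\sigma_{12}(\hat\tau)$ and $\sigma_{12}(\hat\tau+1)$. By (10), this sign converges in probability to that of $B_\sigma$. Lemma 4 with $g=p$ and Lemma 1 give
$$
r\sim\frac{3\rho}{2t},\qquad e\sim\frac{3\rho}{2\sqrt{\pi t}}.
$$
Substituting the value of $t$ proves (a).

**Parts (b) and (c).** By Lemma 2, $N_m\Delta_m^2\ge f(p_m)$ whenever $p_m\le1/2$. In general $f=f_{\rm dyn}$. For a static strategy, conditionally on its allocation, we may take $f(\Phi(-z))=4z^2$. In both cases $f(1/2)=0$, and $-f'$ decreases from $\infty$ to $0$ on $(0,1/2)$.

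Let $i=1$ for the regret and $i=0$ for the error, and put
$$
v(x)=\min_{0<p\le1/2}\Big\{x^ip+\frac{f(p)}{x^2}\Big\},\qquad I=\int_0^{1/2}|f'(p)|^{\frac{i+1}{i+2}}\,dp .
$$
The minimizer solves $x^{i+2}=|f'(p)|$. By Fubini's theorem, the two terms of $v$ integrate over $x>0$ to $I/(i+1)$ and $I$, respectively.

Set $h=\rho IM/n$, which tends to $0$. Since $\sum_m\mathbb EN_m\le n$, Fatou's lemma gives
$$
\text{loss}+h^{i+2}\frac nM\ \ge\ h^i\,\mathbb E\,v(\Delta_1/h)\ \ge\ (1-o(1))\,\rho h^{i+1}\,\frac{i+2}{i+1}\,I .
$$
The loss is therefore at least $(1-o(1))(\rho I)^{i+2}(M/n)^{i+1}/(i+1)$, which proves (c).

In the static case $|f'|=8z/\phi(z)$, so that
$$
I=4\int_0^\infty z^{2/3}\phi(z)^{1/3}\,dz=\frac{2\cdot6^{5/6}\,\Gamma(5/6)}{(2\pi)^{1/6}}\quad(i=1),\qquad I=\int_0^\infty\!\sqrt{8z\phi(z)}\,dz=\frac{4\,\Gamma(3/4)}{(2\pi)^{1/4}}\quad(i=0).
$$
This proves (b). $\square$

*Proof of Theorem 4.* **Lower bound.** Fix a bandit. Reveal the variable $\xi$ made of the unordered pair of its two best arms, the midpoint of their means, and its other means. The joint density $\psi(\xi,x)$ of $(\xi,\Delta)$ has a limit $\psi(\xi,0)$ as $x\downarrow0$ for almost every $\xi$, and $\int\psi(\xi,0)\,d\xi=\rho$.

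Write $\Delta=y\sqrt{2/t}$. As in Lemma 2, a pull of either of the two best arms is equivalent to an increment, over time $1/(2t)$, of a Brownian motion with drift $\pm y$. Given $\xi$, the strategy thus defines a randomized test $\delta$. Its regret in this bandit is at least $\sqrt{2/t}\,y\,p_\delta(y)$, and its mean number of pulls there is at least $2t\,w_\delta(y)$. Averaging over the bandits, for every $R$,
$$
r+\frac{n}{M\sqrt{2t^3}}\ \ge\ \frac2t\,\mathcal K_R\int\inf_{0<x\le R\sqrt{2/t}}\psi(\xi,x)\,d\xi\ \ge\ (1-o(1))\,\frac{2\rho\,\mathcal K_R}t .
$$
Take $t^{-1/2}=4\sqrt2\,\rho\mathcal KM/(3n)$, and let $n\to\infty$ and then $R\to\infty$. This gives $\liminf\kappa_r\ge(4\mathcal K/3)^3$.

**Upper bound.** Fix $\varepsilon\in(0,1/2)$. By Lemma 1 and dominated convergence, there is $\eta\in(0,1)$ with
$$
\int_0^\infty\big(y\,\mathbb P(\sigma\le\eta,\,B_\sigma<0)+\mathbb E\min\{\sigma,\eta\}\big)\,dy\le\varepsilon .
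$$
Since $\mathbb P(\sigma>\eta)$ has a Gaussian tail in $y$, there is $R$ with $\int_R^\infty(y+1/\varepsilon)\,\mathbb P(\sigma>\eta)\,dy\le\varepsilon$.

Take a test $\delta$ that is within $\varepsilon$ of $\mathcal K_R$, and symmetrize it by a random change of sign. If it is still running at time $1/\varepsilon$, stop it and answer with the current sign. This adds at most $\int_0^\infty y\,\Phi(-y/\sqrt\varepsilon)\,dy=\varepsilon/4$ to its value. Let $\delta'$ stop at $\sigma$ with the current sign if $\sigma\le\eta$, and otherwise run $\delta$ afresh from time $\eta$. Then $a=\int_0^\infty w_{\delta'}$ and $b=\int_0^\infty y\,p_{\delta'}$ satisfy $a+b\le\mathcal K+4\varepsilon$.

In each bandit, run the race of an integer level $t$ for $\lfloor\eta t\rfloor$ rounds. If exactly two arms remain, apply $\delta$ to their fresh differences, rescaled as in Appendix B and interpolated by independent Brownian bridges. Otherwise finish the race and return its winner. This takes $O(t)$ pulls.

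By (3), a far pair survives the first stage with probability $O(\exp(-ct^{1/5}))$. On a close pair, the second stage adds at most $\gamma$ to the bound (2). As in Lemmas 3 and 4, only the two best arms of tied bandits, outside $Q(t)$, therefore matter to first order. For them, (10) shows that the procedure converges to $\delta'$, since $\sigma$ has no atoms by (8). The bounds (3) and (4) provide domination in $y$. Each bandit thus has mean cost $(1+o(1))\,2\sqrt2\,a\rho\sqrt t$ and regret $(1+o(1))\,2b\rho/t$.

Choose $t$ so that the total mean cost is $(1-2\varepsilon+o(1))n$. Then $t=o(n)$, and by Chebyshev's inequality the cost reaches $(1-\varepsilon)n$ with probability $o(1)$. If it does, restart with RR on the remaining budget. By Theorem 1, this event adds $o(M^2/n^2)$ to the regret. Hence
$$
\limsup\kappa_r\le\frac{16a^2b}{(1-2\varepsilon)^2}\le\frac{64\,(\mathcal K+4\varepsilon)^3}{27\,(1-2\varepsilon)^2},
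$$
where we used $a^2b\le4(a+b)^3/27$. Letting $\varepsilon\to0$ completes the proof. $\square$
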